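# Black Box Variational Bayes Neural Network: Almost Sure Convergence, Divergence and the Role of the Prior Variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational Bayes neural networks can be fitted by black box variational inference (BBVI), a stochastic gradient ascent based on the score function estimator. Its convergence is usually attributed to the Robbins–Monro conditions on the learning rate. This paper shows that those conditions are not sufficient, and that the missing condition concerns the prior. Consider a single layer classifier with independent Gaussian priors, a Gaussian mean-field family with softplus scales, and a learning rate of order $t^{-\alpha}$, $0\le\alpha<1$. We prove that BBVI converges almost surely if and only if $\alpha>1/2$ and all the prior variances are equal. In every other case, with positive probability, the Kullback–Leibler divergence to the posterior grows at least exponentially. The criterion does not depend on the data, the width, the Monte Carlo sample size or the initial value. Multiplying the learning rate of each weight by its prior variance restores almost sure convergence for every such prior.

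*Key Words: Black-box variational inference; Mean-field family; Robbins–Monro conditions; Score function estimator; Stochastic approximation.*

## 1 Introduction

Variational inference replaces the posterior of a Bayesian neural network by the member of a simple family that maximizes the evidence lower bound (ELBO). Bhattacharya, Liu and Maiti (2020), henceforth BLM, proved that this maximizer is consistent for single layer classifiers. Their theory allows each weight its own prior variance. For computation they use the BBVI algorithm of Ranganath, Gerrish and Blei (2014), with the standard deviations parametrized by the softplus function. Both papers justify convergence by the Robbins–Monro conditions $\sum\rho_t=\infty$, $\sum\rho_t^2<\infty$. The prior and the learning rate are thereby treated as separate choices. We ask whether they are separate: *for which priors does the algorithm converge?*

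Most guarantees for BBVI concern the reparametrization gradient and log-posteriors with Lipschitz gradients. Domke, Garrigos and Gower (2023) analyze projected and proximal methods, and Kim et al. (2023) also cover softplus scales. Labarrière et al. (2026) allow a quadratically growing gradient variance, assume bounded iterates in the nonconvex case, and leave score-based estimators for future work. Che et al. (2026) prove almost sure convergence of an adaptive derivative-free scheme for Gaussian targets. For general stochastic gradient methods under local assumptions, Patel, Zhang and Tian (2022) obtain convergence or divergence as alternatives. None of these results decides our question, because the variance of the score function estimator grows at least like the fourth power of the variational means. To our knowledge, no necessary and sufficient condition is available for this algorithm. *The paper makes three contributions.*

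We first show that unequal prior variances cause divergence with positive probability, however small the inequality and the initial learning rate. Thus the Robbins–Monro conditions do not ensure convergence of BBVI.

We next show that with equal prior variances and $1/2<\alpha<1$, the algorithm converges almost surely, without projection or clipping. The iterates can still explode, but with probability one they recover.

Finally, we identify all constant coordinatewise learning rate multipliers that give almost sure convergence. They are exactly those proportional to the prior variances.

Sections 2 and 3 describe the model and the algorithm. Section 4 states the results and outlines their proof, Section 5 discusses their scope, and Section 6 contains the proofs.

## 2 The Neural Network Classifier and Its Likelihood

Fix data $(x_i,y_i)\in\mathbb R^p\times\{0,1\}$, $i=1,\dots,n$, with $n\ge1$. Let $\sigma(u)=e^u/(1+e^u)$. The model is $P(Y=1\mid x)=\sigma(\eta_\theta(x))$, where
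$$\eta_\theta(x)=\beta_0+\sum_{j=1}^k\beta_j\,\sigma(\gamma_{j0}+\gamma_j^\top x).$$
Its negative log-likelihood is
$$\ell(\theta)=\sum_{i=1}^n\left\{\log(1+e^{\eta_\theta(x_i)})-y_i\eta_\theta(x_i)\right\},\qquad\theta\in\mathbb R^K.$$
Put $\theta_1=\beta_0$. Let $\mathcal B$ index $\beta_1,\dots,\beta_k$, and let $\mathcal G$ index the $\gamma$'s. We use only the following properties.

**(A1)** $0\le\ell(\theta)\le C(1+|\theta|)$, and $\ell$ is $C^2$ with derivatives of polynomial growth.

**(A2)** $|\partial_j\ell|\le C$ for $j\notin\mathcal G$, and $|\partial_j\ell|\le C(1+|\theta_{\mathcal B}|)$ for $j\in\mathcal G$.

**(A3)** With the other coordinates fixed, $\partial_1\ell$ has different limits as $\theta_1\to\pm\infty$.

The first two hold because $\sigma$ and its derivatives are bounded. The limits in (A3) differ by $n$. Logistic regression with an intercept also satisfies these conditions, with $\mathcal G$ empty.

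## 3 Bayesian Inference with the Black Box Algorithm

### 3.1 Prior and variational family

Under the prior, the $\theta_j$ are independent $N(\mu_j,\zeta_j^2)$. Under the variational density $q_v$, with $v=(m,r)\in\mathbb R^{2K}$, they are independent $N(m_j,s_j^2)$, where $s_j=\log(1+e^{r_j})$.

Let $\pi(\theta,\boldsymbol y_n,\boldsymbol X_n)$ be the prior density times $e^{-\ell(\theta)}$. With products taken coordinatewise, put
$$F(z)=\log q_v(m+sz)-\log\pi(m+sz,\boldsymbol y_n,\boldsymbol X_n).$$
The ELBO is $\mathcal L(v)=-\mathbb EF(Z)$ for $Z\sim N(0,I_K)$. It differs from $-d_{\rm KL}(q_v,\pi(\cdot\mid\boldsymbol y_n,\boldsymbol X_n))$ by a constant.

### 3.2 The score function algorithm

Start at any time $t_0\ge0$ from any $v_{t_0}$, and fix $S\ge1$. At time $t$, draw independent $Z^{(1)},\dots,Z^{(S)}\sim N(0,I_K)$ and update
$$
\begin{aligned}
m_j&\leftarrow m_j-\frac{w_j\rho_t}{s_j}\cdot\frac1S\sum_{i=1}^SZ^{(i)}_jF(Z^{(i)}),\\
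r_j&\leftarrow r_j-w_j\rho_t\kappa_j\cdot\frac1S\sum_{i=1}^S\{(Z^{(i)}_j)^2-1\}F(Z^{(i)}).
\end{aligned}\tag{1}
$$
Here $\kappa_j=\sigma(r_j)/s_j$, the $w_j>0$ are fixed multipliers, and
$$\rho_t=\rho_0(t+1)^{-\alpha},\qquad\rho_0>0,\quad0\le\alpha\le1.$$
For $w_j\equiv1$ this is Algorithm 1 of BLM, with their family of learning rates and without a stopping rule. Define
$$\lambda_j=w_j/\zeta_j^2,\qquad\Lambda=\max_j\lambda_j-\min_j\lambda_j.$$

A run *converges* if $(v_t)$ is bounded, $\mathcal L(v_t)$ has a limit, and $\nabla\mathcal L(v_t)\to0$. It *diverges* if
$$d_{\rm KL}\big(q_{v_t},\pi(\cdot\mid\boldsymbol y_n,\boldsymbol X_n)\big)\ge e^t\quad\text{for all large }t.$$
All probabilities refer to the Monte Carlo draws.

## 4 Theoretical Properties: Convergence and Divergence

### 4.1 The criterion and its implication in practice

**Theorem 4.1.** *Let $0\le\alpha<1$. Algorithm (1) converges with probability one if and only if $\alpha>1/2$ and $\Lambda=0$.*

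**Theorem 4.2.** *Algorithm (1) diverges with positive probability in each of these cases:*

1. *$\alpha\le1/2$;*
2. *$1/2<\alpha<1$ and $\Lambda>0$;*
3. *$\alpha=1$ and $4\rho_0\Lambda>1$.*

*If $\alpha=0$, it diverges with probability one.*

**Corollary 4.3.** *Let $1/2<\alpha<1$.*

1. *With $w_j\equiv1$, convergence is almost sure exactly when $\zeta_1=\dots=\zeta_K$.*
2. *With $w_j=\zeta_j^2$, convergence is almost sure for all prior variances.*
3. *If $\Lambda>0$, almost every run either converges or diverges. For a fixed initial value, the probability of divergence is positive for every $t_0$ and tends to zero as $t_0\to\infty$.*

The two schedules used by BLM have $\alpha=0$ and $\alpha=0.3$, so Theorem 4.2 applies to both. This does not contradict their experiments, since a failure can be very unlikely within a few thousand iterations. Their standard normal prior does meet the condition $\Lambda=0$. The common practice of giving different layers different prior variances violates it, and increasing $S$ does not repair the violation.

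### 4.2 Discussion of the proof

Let $R$ be the size of the current parameter. When $s_j$ is large, one step changes $(m_j,r_j)$ by a contraction $-\rho_t\lambda_j(m_j,r_j)$ and by noise of size $\rho_tR^2/s_j$. The smallest scale therefore receives the most noise. If the noise sends $r_j$ far below zero, then $s_j$ is exponentially small and the next value of $m_j$ is exponentially large. We call this a *collapse*.

Let $\nu_t$ be the largest relative noise among the pairs $(m_j,r_j)$, and let $T$ be the time of the next collapse. The main step for Theorem 4.2 is that, at very large scales,
$$\boxed{\ \mathbb E\sum_{t<T}\min(1,\nu_t^2)\le C.\ }\tag{2}$$
Since $\nu_t\gtrsim\rho_t$, this forces a collapse when $\alpha\le1/2$. If $\Lambda>0$, the coordinates contract at different rates. Their ratios grow, $\nu_t$ grows with them, and (2) again forces a collapse. Each collapse restarts the argument at a much larger scale.

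For Theorem 4.1, four suitable steps turn any collapsed state into one in which all the scales are comparable. When $\Lambda=0$ and $\sum\rho_t^2<\infty$, the scales stay comparable with high probability as they shrink to a stable region. It remains to exclude runs that neither collapse nor stabilize, which we do by a change of measure.

The use of prescribed draws to trigger superlinear growth follows the idea of Hutzenthaler, Jentzen and Kloeden (2011) for Euler's method. The proof of (2) uses a classical Hopf-type barrier.

## 5 Discussion and Conclusion

For score function BBVI, the prior and the learning rate must be chosen together. Corollary 4.3 gives the correct pairing at no computational cost.

The results concern exact arithmetic, and a collapse may cause overflow on a computer before the recovery occurs. Convergence here means approach to the stationary set of the ELBO, which can contain points other than the global maximizer studied by BLM. We have not settled the endpoint $\alpha=1$ when $4\rho_0\Lambda\le1$. The control variate version of the algorithm has a different noise structure and is not covered.

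## 6 Appendix

### (A) Gradients of the ELBO

Translate $\theta$ so that $\mu=0$, which preserves (A1)–(A3). Positive constants $c,C$ may depend on the model, the data and the tuning parameters, but not on the time or the state. We write $\Delta$ for the increment from time $u$ to $u+1$, and $\mathbb E_u$ for conditional expectation given the past. Time indices are omitted when clear.

Put
$$R^2=1+|m|^2+|s|^2+\sum_jr_j^-,\qquad d_j=\rho_uR^2\kappa_j.$$
Note that $(1+s_j)^{-1}\le\kappa_j\le\min(1,s_j^{-1})$. Explicitly,
$$F(z)=\sum_j\left\{\frac{(m_j+s_jz_j)^2}{2\zeta_j^2}-\log\frac{s_j}{\zeta_j}-\frac{z_j^2}2\right\}+\ell(m+sz).$$
By (A1),
$$F(z)=R^2P(z)+O\big(R(1+|z|)^2\big),\qquad R^2P(z)=1+\sum_j\left\{r_j^-+\frac{(m_j+s_jz_j)^2}{2\zeta_j^2}\right\}.\tag{3}$$
The quadratic $P$ has bounded coefficients and $\mathbb EP(Z)\ge c$. In particular,
$$-\mathcal L\ge cR^2-C.\tag{4}$$

Gaussian integration by parts gives
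$$\mathbb E_u\Delta m_j=-\rho_u\{\lambda_jm_j+w_j\mathbb E\partial_j\ell\},$$
$$\mathbb E_u\Delta r_j=\rho_u\big\{w_j\kappa_j-\sigma(r_j)(\lambda_js_j+w_j\mathbb E[Z_j\partial_j\ell])\big\},$$
with $\ell$ evaluated at $m+sZ$. The two expectations on the right also equal $\mathbb E[Z_j\ell]/s_j$ and $\mathbb E[(Z_j^2-1)\ell]/s_j$.

Let $G_j=1$ for $j\notin\mathcal G$, and $G_j=1+|m_{\mathcal B}|+|s_{\mathcal B}|$ for $j\in\mathcal G$. Then (A1) and (A2) yield
$$|\mathbb E_u\Delta m_j+\rho_u\lambda_jm_j|+|\mathbb E_u\Delta r_j+\rho_u\lambda_jr_j^+|\le C\rho_u\min(G_j,R/s_j),\tag{5}$$
$$\mathbb E_u\Delta r_j\ge c\rho_u\quad\text{whenever }s_jG_j\le c.\tag{6}$$

Finally, define the normalized increments $\xi,\chi$ by
$$\Delta m_j=-\rho_uR^2s_j^{-1}\xi_j,\qquad\Delta r_j=-d_j\chi_j.$$
By (3), $|\xi|+|\chi|\le C\max_i(1+|Z^{(i)}|)^4$. All their moments are therefore bounded uniformly in the state.

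### (B) Convergence and divergence of the algorithm

#### 6.1 Definitions

For $\alpha>0$ and large $t$, let $L_t=\log(1/\rho_t)$. The *stable* and *collapsed* sets are
$$\mathcal S_t=\{|m_j|\le\rho_t^{-0.24}\text{ and }-0.24L_t\le r_j\le\rho_t^{-0.24}\text{ for all }j\},$$
$$\mathcal E_t=\{\min_jr_j\le-3L_t\}.$$
A run *visits* $\mathcal S$ at time $u$ if $v_u\in\mathcal S_u$, and likewise for $\mathcal E$. For an integer $M$, put $M'=\lceil e^M\rceil$ and $H(M)=\exp(e^{2M})$.

#### 6.2 Lemmas

**Lemma 6.1.** *There is a constant $R_*$ such that the following hold whenever $R\ge R_*$.*

*(a) $\operatorname{Cov}(\xi,\chi)\succeq cI_{2K}$.*

*(b) For $\delta\ge R^{-1/2}$, each $\xi_j$ and each $\chi_j$ lies in any given interval of length $2\delta$ with probability at most $C\delta^{1/4}$.*

*(c) With probability at least $c$, we have $|\xi_j|\asymp1$ and $\chi_j\asymp1$ for all $j$ (a "down move"). With probability at least $c$, we have $|\xi_j|\asymp1$ and $-\chi_j\asymp1$ for all $j$ (an "up move").*

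*(d) For $1\le x\le R$, with probability at least $e^{-Cx}$, we have $\chi_j\ge x$ and $|\xi_j|\ge\sqrt x$ for all $j$.*

*Proof.* First replace $F/R^2$ by $P$. For a unit vector $(a,b)$, the polynomial
$$P(z)\sum_jw_j\{a_jz_j+b_j(z_j^2-1)\}$$
is nonconstant, so it has positive variance. Since $P$ ranges within a compact set of nonzero polynomials, this variance is bounded below. By (3), the replacement changes $(\xi,\chi)$ by $O(1/R)$ in $L^2$. This proves (a).

The inequality of Carbery and Wright (2001) states that a nonzero polynomial $f$ of degree at most four in standard Gaussian variables satisfies $\mathbb P(|f|\le\delta\|f\|_{L^2})\le C\delta^{1/4}$. Apply it to the polynomial approximation minus the midpoint of the interval. The approximation error exceeds $\delta$ with probability at most $C/(R\delta)\le C\delta$. This proves (b).

Suppose $m_jz_j\ge0$ and $|z_j|\ge1/4$ for all $j$. Since $\ell\ge0$, we have $F(z)\ge cR^2-|z|^2/2$ for large $R$. Now give every $Z_j^{(i)}$ the sign of $m_j$, taking the positive sign if $m_j=0$. Absolute values in $[2,3]$ give a down move, and absolute values in $[1/4,1/2]$ give an up move. Absolute values in $[B\sqrt x,B\sqrt x+1]$ give (d), on choosing first $B$ and then $R_*$ large. ∎

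**Lemma 6.2.** *Let $\alpha>1/2$, let $(x_u)_{u\ge t}$ be adapted with $x_t\le0$, and let $T$ be a stopping time. Suppose that for $u<T$ we have $x_u\le1$, every conditional moment norm of $\Delta x$ is $O(\rho_u^{0.51})$, and $\mathbb E_u\Delta x\le-c\rho_u$ when $x_u>0$. Then*
$$\mathbb P(T<\infty,\ x_T>1)\le C\sum_{u\ge t}\rho_u^2.$$

*Proof.* By Taylor's formula,
$$\mathbb E_u\Delta(x^+)^{102}\le-c\rho_u(x^+)^{101}+C\rho_u^{1.02}(x^+)^{100}+C\rho_u^{52}.$$
The first two terms have a positive sum only if $x^+\le C\rho_u^{0.02}$. Hence the right side is at most $C\rho_u^2$. Sum up to $T$. ∎

**Lemma 6.3.** *Let $x_{u+1}=x_u+b_u+e_u$ for $u\ge u_0$, where every sum of consecutive $e_u$ has absolute value at most $B$.*

*(a) If $b_u\ge-B$ always, and $b_u\ge\delta>0$ when $x_u\le a$, then*
$$x_u\ge\min\{x_{u_0}+\delta(u-u_0),\,a\}-2B.$$

*(b) If $b_u\le\rho_u(G-\lambda x_u)$, with $G\ge0$ and $0<\lambda\rho_u\le1$, then*
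$$x_u\le|x_{u_0}|\exp\Big(-\lambda\sum_{u_0\le i<u}\rho_i\Big)+G/\lambda+B.$$

*Proof.* For (a), sum from the last time before $u$ at which $x>a$, or from $u_0$ if there is none. For (b), iterate the recursion. The $e_i$ receive monotone weights in $[0,1]$, so summation by parts bounds their contribution by $B$. ∎

#### 6.3 Propositions

**Proposition 6.4.** *Assume one of the three cases of Theorem 4.2. Let $M$ be large, $t\le M$ and $R_t\ge H(M)$. With probability at least $1-C/\log M$, there is a time $t'\in(M,M']$ such that $R_{t'}\ge H(M')$ and $R_u\ge e^u$ for $t\le u\le t'$.*

*Proof.* Put $h=H(M)^{1/2}$ and $\delta=e^{-8M}$. Note that $h\ge e^{2M'}$, and that $\rho_u\ge ce^{-M}$ for $u\le M'$.

**Step 1: reduction to a collapse.** By Lemma 6.1(b), outside an event of probability $CM'\delta^{1/4}\le Ce^{-M}$, every step $u\in[t,M')$ with $R_u\ge h$ satisfies
$$|m_j(u+1)|\ge\delta\rho_uR_u^2/s_j(u),\qquad|r_j(u+1)|\ge\delta d_j(u)\qquad\text{for all }j.\tag{7}$$
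Both bounds exceed $e^{-10M}R_u$. Since $H(M)e^{-10MM'}\ge h$, induction gives $R_u\ge h$ and $|r_j(u)|\ge h$ for all $j$ and $t<u\le M'$.

Let $T$ be the first $u>M$ with $\min_jr_j(u)<h$, capped at $M'-1$. If (7) holds and $T<M'-1$, then some $r_j(T)\le-h$. By (7), $R_{T+1}\ge e^h\ge H(M')$. It therefore suffices to prove
$$\mathbb E\sum_{M<u<T}\frac1{u\log u}\le C,\tag{8}$$
because this sum is at least $\frac12\log M$ when $T=M'-1$.

**Step 2: proof of (2).** For $M<u<T$, put
$$X_j=(m_j,r_j),\qquad\nu_j=d_j/|X_j|,\qquad\nu=\max_j\nu_j.$$
Then $\nu_j\ge c\rho_u$. By (5) and Lemma 6.1(a),
$$X_j(u+1)=(1-\rho_u\lambda_j)X_j+d_j(W_j+e_j).\tag{9}$$
Here $|e_j|\le C/h$, and $W_j$ is conditionally centered, with bounded moments and covariance $\Sigma_j\succeq cI_2$.

Fix a small $\epsilon>0$. If $\nu\ge\epsilon$, Lemma 6.1(d) shows that $T=u+1$ with conditional probability at least $e^{-C/\epsilon}$. The expected number of such steps is thus at most $e^{C/\epsilon}$.

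Let $g$ be smooth and homogeneous of degree zero on $\mathbb R^2\setminus\{0\}$, equal to $e^{A\arg x}$ in the upper half-plane. Set $g(0)=0$. For a large constant $A$, at unit vectors in that half-plane,
$$\operatorname{tr}(\Sigma_j\nabla^2g)\ge(cA^2-CA)g\ge1.$$
Since $g$ is bounded, its second order Taylor remainder at a unit vector is $O(|y|^3)$ for every displacement $y$. If $\nu<\epsilon$, then $\rho_u\lambda_j\le1/2$, and homogeneity and (9) give
$$\mathbb E_u\Delta g(X_j)\ge\tfrac12\nu_j^2-C\nu_j^3-C\nu_j/h\ge\tfrac14\nu_j^2.$$
The remaining steps have bounded expected number, and $g$ is bounded. Summing over $u$ and $j$ proves (2), with the sum taken over $M<u<T$. In case 1 we have $\min(1,\nu^2)\ge c/u$, and (8) follows.

**Step 3: unequal rates.** In cases 2 and 3, choose $i,j$ with $\lambda_j-\lambda_i=\Lambda$. Define
$$Y=\log\frac{\rho_u^{1/4}|X_i|}{|X_j|},\qquad\varphi(y)=-\log(1+e^{-y}),\qquad\Phi=\max\{-1,\varphi(Y)/L_u\}.$$
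Set $\Phi=-1$ where $Y$ is undefined. Thus $\Phi\in[-1,0]$.

We have $\nu_j\ge c\rho_u|X_i|^2/|X_j|^2$, and the same bound with $i,j$ interchanged. Hence $Y\ge0$ implies $\nu^2\ge c\rho_u$, while $\nu<\epsilon$ implies $Y\ge-\frac34L_u-C$.

Suppose $\nu<\epsilon$. Then $\Phi=\varphi(Y)/L_u$, and the increase of $L_u$ can only raise the next value of $\Phi$. Outside an event of probability $C\nu^4$, the relative increments of $X_i$ and $X_j$ are at most $1/2$. Taylor's formula and (9) now give
$$\mathbb E_u\Delta\Phi\ge\frac{\varphi'(Y)}{L_u}\left(\Lambda\rho_u-\frac{\alpha}{4(u+1)}\right)-C\nu^2.$$
In both cases the bracket is at least $c\rho_u$. Moreover, either $\varphi'(Y)\ge1/2$ or $\nu^2\ge c\rho_u$. Therefore
$$\mathbb E_u\Delta\Phi\ge c\rho_u/L_u-C\min(1,\nu^2).$$
This also holds when $\nu\ge\epsilon$, since $\Delta\Phi\ge-1$. Summation and (2) prove (8). ∎

**Proposition 6.5.** *Let $1/2<\alpha<1$. Uniformly over $v_t\in\mathcal S_t$, the run converges with probability $1-o(1)$ as $t\to\infty$.*

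*Proof.* Put $B=\rho_t^{-0.24}$. Let $A_j=1$ for $j\notin\mathcal G$ and $A_j=A$ for $j\in\mathcal G$. Consider the box
$$|m_j|\le(A_j+1)B,\qquad-L_t/4\le r_j\le(A_j+1)B.$$
In this box $G_j\le CB$, with $C$ independent of $A$. For a large constant $A$, (5) and (6) give the drift condition of Lemma 6.2 for each of
$$\pm m_j/B-A_j,\qquad r_j/B-A_j,\qquad1-r_j-L_t/4.$$
Inside the box, $R\le CB$ and $s_j\ge c\rho_t^{1/4}$. The increments of these processes thus have moment norms $O(\rho_u\rho_t^{-0.49})=O(\rho_u^{0.51})$. By Lemma 6.2, the run never leaves the box with probability $1-o(1)$.

The rest is standard, with constants now allowed to depend on the box. The Hessian of $\mathcal L$ has polynomial growth, so before exit
$$\mathbb E_u\Delta\mathcal L\ge c\rho_u|\nabla\mathcal L|^2-C\rho_u^2.$$
By (4), $\mathcal L$ is bounded above. The supermartingale convergence theorem shows that, almost surely on the event of no exit, $\mathcal L(v_u)$ converges and $\sum\rho_u|\nabla\mathcal L(v_u)|^2<\infty$.

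On that event, $\Delta v$ is $O(\rho_u)$ plus the increment of a convergent martingale. Each sufficiently late passage of $|\nabla\mathcal L|$ from below $\varepsilon$ to above $2\varepsilon$ therefore adds a fixed positive amount to the last sum. There are finitely many such passages, and $\sum\rho_u=\infty$. Hence $\nabla\mathcal L(v_u)\to0$. ∎

**Proposition 6.6.** *Let $1/2<\alpha<1$ and $\lambda_j\equiv\lambda$. For large $t$, a run from any $v_t\in\mathcal E_t$ later visits $\mathcal S$ with probability at least $c$.*

*Proof.* With probability at least $c$, the next four moves are down, down, up, up. Write $\rho=\rho_t$, and let $R_{(i)}$ be the value of $R$ after $i$ moves. Some $s_j$ is at most $\rho^3$ before each of the first three moves. Its mean update gives
$$R_{(i+1)}\ge c\rho^{-2}R_{(i)}^2,\qquad i=0,1,2.\tag{10}$$

The second move lowers every $r_j$ by at least $c\rho R_{(1)}^2/R_{(0)}\ge R_{(0)}$. After it, $-CR_{(1)}^2\le r_j\le0$ for all $j$. The third move therefore makes all the $r_j$ comparable to $a=\rho R_{(2)}^2$. By (10), $R_{(3)}\ge c\rho^{-3}a$.

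The increments in the fourth move all have size comparable to
$$N=\rho R_{(3)}^2/a\ge c\rho^{-2}R_{(3)}.$$
Thus at time $t+4$ we have $r_j\asymp N$ and $|m_j|\le CN$ for all $j$.

Put $N_u=N\prod_{t+4\le i<u}(1-\lambda\rho_i)$, which tends to zero, and $V_u=v_u/N_u$. Stop when $|V_u-V_{t+4}|$ exceeds a small constant, or when $N_u\le\rho^{-0.1}$. Until then $r_j\asymp s_j\asymp R\asymp N_u$ for all $j$. By (5),
$$|\mathbb E_u\Delta V|\le C\rho_u/N_{u+1},\qquad\mathbb E_u|\Delta V|^2\le C\rho_u^2.$$
The drifts have total size $O(\rho^{0.1})$, since $\lambda\rho_u/N_{u+1}=1/N_{u+1}-1/N_u$. Also $\sum_{u\ge t}\rho_u^2\to0$. By Doob's inequality, with probability $1-o(1)$ only the second stopping condition occurs. The state is then stable. ∎

**Proposition 6.7.** *Let $1/2<\alpha<1$ and fix $A_0>0$. For large $t$, a run from any state with $r_1(t)\le A_0$ visits $\mathcal S\cup\mathcal E$ by time $t+L_t^2/\rho_t$ with probability at least $\exp(-L_t^{0.9})$.*

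*Proof.* Write $\rho=\rho_t$ and $L=L_t$. Since $\alpha<1$, we have $\rho_u/\rho\to1$ uniformly over the stated period. An *epoch* consists of $\lceil L/\rho\rceil$ steps. We work in a window of $A$ epochs. The constant $A$ and a small constant $\epsilon$ are fixed below.

**Step 1: states close to collapse.** Let $\mathcal D$ consist of the states satisfying at least one of the following:

- (i) $\min_jr_j\le-4L$;
- (ii) $r_j\le L$ and $d_j\ge L^{0.15}$ for some $j$;
- (iii) $r_1\le L$ and $y:=\rho R/s_1\ge\epsilon$.

States of type (i) are collapsed. From (ii), Lemma 6.1(d) with $x=5L^{0.85}$ leads to (i).

In (iii), $R\to\infty$ uniformly as $t\to\infty$, because $1/s_1\le Ce^{R^2}$. One step from Lemma 6.1(d), with a constant $x$, increases $R$ and makes $y$ exceed any prescribed constant. Each subsequent down move decreases $s_1$ and multiplies $R$ by at least $cy-1\ge\sqrt y$. It therefore replaces $y$ by at least $y^{3/2}$. After $O(\log L)$ such moves, $R\ge1/\rho$ and (ii) holds.

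Thus from $\mathcal D$ the run visits $\mathcal E$ within $O(\log L)$ steps with probability at least $\exp(-CL^{0.85})$.

We may assume $v_t\notin\mathcal D$. Let $T$ be the first time at which the run enters $\mathcal D$, or $r_1>L$, or the window ends. Before $T$ we have $\rho R^2\le CL^{1.15}$. Hence, for all $j$,
$$d_j\le CL^{0.15},\qquad r_j>-4L,\qquad R\le\rho^{-1/2}L,\qquad\rho R/s_1<\epsilon.\tag{11}$$

**Step 2: a change of measure.** Suppose $R\ge R_*$, and put $\Xi=(1,\xi,\chi)^\top$. Let $I$ be the indicator that all the draws are bounded by a large constant. By Lemma 6.1(a) and the moment bounds, $\Gamma=\mathbb E[I\Xi\Xi^\top]$ has eigenvalues bounded below.

Let $f$ be the component of $I\Gamma^{-1}\Xi$ corresponding to $\chi_1$. Then $|f|\le C$ and $\mathbb E[f\chi_1]=1$, and $f$ is orthogonal to every other component of $\Xi$.

Put $\vartheta=L^{-0.2}$. Define $\tilde{\mathbb P}$ by multiplying the density of the draws by $1+\vartheta d_1f$ at each step before $T$ with $R\ge R_*$. This factor lies in $[1/2,3/2]$. It adds $-\vartheta d_1^2$ to the drift of $r_1$ and leaves all other drifts unchanged. Define
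$$D=\tilde{\mathbb E}\sum_{t\le u<T}d_1^2,\qquad Q=\tilde{\mathbb E}\sum_{t\le u<T}(\rho_uR_u^2)^2.$$
The chain rule for relative entropy gives $d_{\rm KL}(\tilde{\mathbb P},\mathbb P)\le C\vartheta^2D$.

Let $\phi(r)=(r^+)^3+A_1\vartheta^{-2}r$. By (5) and Taylor's formula,
$$\tilde{\mathbb E}_u\Delta\phi(r_1)\le\phi'(r_1)\{-\vartheta d_1^2+\rho_u(C-\lambda_1r_1^+)\}+Cd_1^2(r_1^++d_1).$$
This includes the steps with $R<R_*$, since there $d_1^2=O(\rho^2)$.

For $A_1\ge4$ we have $\vartheta\phi'(r)\ge\sqrt{A_1}(r^++1/\vartheta)$. Also $d_1\le1/\vartheta$. A large constant $A_1$ thus gives
$$\tilde{\mathbb E}_u\Delta\phi(r_1)\le-\tfrac12\vartheta\phi'(r_1)d_1^2+C\rho\vartheta^{-2}.$$
Now $\phi'(r_1)d_1^2\ge c(\rho_uR^2)^2+c\vartheta^{-2}d_1^2$. Bounding the last increment by the root of the sum of squared increments gives $\tilde{\mathbb E}\,r_1(T)^-\le4L+C\sqrt D$. Summation therefore yields
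$$\tilde{\mathbb E}(r_1(T)^+)^3+c\vartheta Q+cD/\vartheta\le C\vartheta^{-2}(L+\sqrt D).$$
It follows that $D\le CL^{1.2}$, and
$$Q\le CL^{1.6},\qquad\tilde{\mathbb P}(r_1(T)>L)=o(1),\qquad d_{\rm KL}(\tilde{\mathbb P},\mathbb P)\le CL^{0.8}.\tag{12}$$

In Steps 3–5, pathwise statements concern times before $T$ and hold with $\tilde{\mathbb P}$-probability $1-o(1)$. Each waiting period lasts a bounded number of epochs, with a bound independent of $A$.

**Step 3: the coordinates other than the intercept.** By (12) and Doob's inequality, the martingale part of every $r_j$ oscillates by at most $L^{0.9}$. For fixed $\eta>0$, the martingale part of $m_j$, restricted to steps with $r_j\ge-\eta L$, has variance at most $C\rho^{-2\eta}Q$. It therefore oscillates by at most $\rho^{-2\eta}$. By (5) and (11), the drift of $r_j$ is at least $-1$ for $j\ne1$.

Take $\eta=10^{-4}$. For $j\in\mathcal B$, (6) and Lemma 6.3(a) give $r_j\ge-\eta L$ at all times after one waiting period. After another, (5) and Lemma 6.3(b), applied to $\pm m_j$ and $r_j$, give $|m_j|,r_j\le C\rho^{-2\eta}$.

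From then on, $G_j\le C\rho^{-2\eta}$ for $j\in\mathcal G$. The same two arguments, with $3\eta$ in place of $\eta$, give first $r_j\ge-3\eta L$ and then $|m_j|,r_j\le C\rho^{-6\eta}$ for these $j$. Hence, from a deterministic time $t_1$ on,
$$R^2\le m_1^2+a^2,\qquad\min_{j\ne1}r_j\ge-0.001L,\qquad\text{where }a=\rho^{-0.001}.\tag{13}$$

**Step 4: the scale of the intercept.** By (5) and Lemma 6.1(a),
$$\tilde{\mathbb E}_u\Delta(m_1^2)\ge-C\rho R^2+c\rho^{-1.1}(\rho_uR^2)^2\,\mathbf 1\{r_1\le-0.55L\}.$$
By (11), $\sum_{t\le u<T}\rho R^2\le C\rho^{-1}L^3$ and $|m_1(T)|\le\rho^{-1/2}L(1+\max_u|\xi_1|)$. The window has $O(L/\rho)$ steps and $\xi_1$ has bounded moments of all orders, so $\tilde{\mathbb E}\max_u\xi_1^2\le\rho^{-0.01}$. Summing gives
$$\tilde{\mathbb E}\sum_{t\le u<T}(\rho_uR^2)^2\,\mathbf 1\{r_1\le-0.55L\}\le\rho^{0.05}.$$

Thus the added drift collected while $r_1\le-0.55L$ has total size at most one. Include it among the errors $e_u$ of Lemma 6.3(a). At the other steps the drift of $r_1$ is at least $-L^{0.2}$. By (6) and that lemma, after increasing $t_1$ if necessary,
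$$r_1\ge-0.56L\qquad\text{from time }t_1\text{ on}.\tag{14}$$

**Step 5: the mean of the intercept.** Let $T'$ be the minimum of $T$ and the first time from $t_1$ on at which (13) or (14) fails. We have shown that $\tilde{\mathbb P}(T'=T)\to1$.

For $t_1\le u<T'$, put $b=(a^2+m_1^2)^{1/2}$ and $\Psi=b^{2/3}$. The noise scale of $m_1$ is $e=\rho_uR^2/s_1$, and $e\le\epsilon b$ by (11) and (13). As a function of $m_1$, $\Psi$ has second order Taylor remainder at most $Cb^{-7/3}|\Delta m_1|^3$.

If $|m_1|\ge3a$, then $\Psi''\le-cb^{-4/3}$ and $\tilde{\mathbb E}_u(\Delta m_1)^2\ge ce^2$. Fix $\epsilon$ small enough that the second order term dominates the remainder in expectation. If $|m_1|<3a$, these two terms contribute at most $Ce^2\le C\rho^{0.876}$, by (14). By (5), the first order term is at most $-c\rho\Psi+C\rho a$. Therefore
$$\tilde{\mathbb E}_u\Delta\Psi\le-c\rho\Psi+\rho^{0.87}.$$

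After another waiting period, ending at $t_2$, this gives $\tilde{\mathbb E}[\Psi_{t_2};T'>t_2]\le C\rho^{-0.13}$. Adding $\rho^{0.87}$ times the number of remaining steps to $\Psi$ produces a nonnegative supermartingale up to $T'$. Its maximal inequality gives $\Psi\le\rho^{-0.14}$, and hence $R\le\rho^{-0.21}$, from $t_2$ on.

The added drift of $r_1$ is now $O(\rho^{1.16})$. By (6) and Lemma 6.3(a), one more waiting period gives $r_1\ge-0.24L$. Together with (13), this puts the run in $\mathcal S$.

**Step 6: return to the original measure.** Choose $A$ larger than the total number of waiting epochs. The event $\Omega$ that the run meets $\mathcal D\cup\mathcal S$ in the window then satisfies $\tilde{\mathbb P}(\Omega)\to1$. The data processing inequality gives
$$\tilde{\mathbb P}(\Omega)\log\frac1{\mathbb P(\Omega)}\le d_{\rm KL}(\tilde{\mathbb P},\mathbb P)+\log2.$$
By (12), $\mathbb P(\Omega)\ge\exp(-CL^{0.8})$. Step 1 and the strong Markov property complete the proof. ∎

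**Proposition 6.8.** *Let $1/2<\alpha<1$. For large $t$, a run from any state at time $t$ visits $\mathcal S\cup\mathcal E$ with probability at least $c$.*

*Proof.* Fix a small $\epsilon>0$ and put $x_u=r_1(u)+4L_u$. Let $U$ be the first $u\ge t$ at which $v_u\in\mathcal S_u\cup\mathcal E_u$ or $d_1\ge\epsilon x_u$.

If only the last condition holds, then $x_u\ge L_u$, so $R$ is large. Lemma 6.1(d) then gives a collapse at the next step with probability at least $e^{-C/\epsilon}$. It suffices to prove that $U<\infty$ almost surely.

Let $Y_u=(x_u^+)^{1/2}$. Before $U$ we have $x_u\ge L_u$, $\rho_u/2\le d_1<\epsilon x_u$ and $\Delta L=o(\rho_u)$. Expand $Y$ to second order in $x$. The expected remainder is at most $Cx_u^{-5/2}d_1^3$. If $R\ge R_*$ and $\epsilon$ is small, Lemma 6.1(a) shows that the negative second order term dominates it. If $R<R_*$, it is $O(\rho_u^3)$. By (5), for a large constant $A_0$,
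$$\mathbb E_u\Delta Y\le\frac{\rho_u(C-\lambda_1r_1^+)}{2Y_u}\le\frac{\rho_u}{\sqrt{L_u}}\big(-c+C\,\mathbf 1\{r_1\le A_0\}\big).$$

Sum up to a time $N$ and apply Proposition 6.7:
$$c\,\mathbb P(U=\infty)\sum_{u=t}^N\frac{\rho_u}{\sqrt{L_u}}\le Y_t+Ce^{L_N^{0.9}}\sum_{u=t}^N\rho_u\,\mathbb P\big(u<U\le u+L_u^2/\rho_u\big).$$
For a given value of $U$, let $u_*$ be the smallest index contributing to the last sum. The contributing weights total at most $\rho_{u_*}(U-u_*)\le L_N^2$. The right side is therefore $N^{o(1)}$, whereas the sum on the left is $N^{1-\alpha-o(1)}$. Hence $\mathbb P(U=\infty)=0$. ∎

#### 6.4 Theorems and Corollaries

We use the following consequence of Lévy's zero–one law. If the conditional probability of an event given the past is at least $c$ at all large times, then the event has probability one.

**Proof of Theorem 4.2.** Apply Proposition 6.4 successively along $M,M',M'',\dots$. The failure probabilities sum to at most $C/\log M$. Thus, for large $M$,
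$$t\le M\text{ and }R_t\ge H(M)\quad\Longrightarrow\quad\mathbb P(R_u\ge e^u\text{ for all }u\ge t)\ge\tfrac12.\tag{15}$$
By (4), such a run diverges.

At any state, $z_1\mapsto F(z_1,0,\dots,0)$ is a polynomial of degree at most two plus a function with different finite asymptotic slopes at $\pm\infty$, by (A3). It is therefore unbounded. Taking all $S$ draws equal shows that $\Delta r_1$ is an unbounded continuous function of the draws. So $R_{t_0+1}>H(M)$ has positive probability for every $M$, and (15) applies.

If $\alpha=0$, the chain is time homogeneous. Fix a large $M$. The probability of entering $\{R>H(M)\}$ in one step is positive and lower semicontinuous in the state. It is thus bounded below on the compact set $\{R\le H(M)\}$. By (15), from any state at any time $t$, we have $R_u\ge e^{u-t}$ for all $u>t$ with probability at least $c$. By (4) this implies divergence, and Lévy's law completes the proof. ∎

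**Proof of Theorem 4.1.** Necessity follows from Theorem 4.2. Suppose $1/2<\alpha<1$ and $\Lambda=0$. By Propositions 6.8, 6.6 and 6.5 and the strong Markov property, a run from any state at a large time converges with probability at least $c$. Apply Lévy's law. ∎

**Proof of Corollary 4.3.** Parts 1 and 2 follow from Theorem 4.1.

For part 3, start in $\mathcal E_t$ with $t$ large and take five down moves. As in (10), $R_{(1)}\ge c\rho_t^{-2}$. Move $i+1$ sends a collapsed coordinate below $-c\rho_tR_{(i)}^2$, so
$$R_{(i+2)}\ge\exp(c\rho_tR_{(i)}^2),\qquad i=1,2,3.$$
Hence $R_{(3)}\ge e^{3t}$ and $R_{(5)}\ge H(t+5)$. By (15), the run diverges with probability at least $c$.

Propositions 6.8 and 6.5 and Lévy's law now show that almost every run converges or diverges. Divergence has positive probability by Theorem 4.2. A fixed initial value lies in $\mathcal S_{t_0}$ for all large $t_0$, so Proposition 6.5 shows that this probability tends to zero. ∎

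## References

Bhattacharya, S., Liu, Z. and Maiti, T. (2020). Variational Bayes neural network: posterior consistency, classification accuracy and computational challenges. arXiv:2011.09592.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters* 8, 233–248.

Che, B., Chen, Y., Huang, D. Z., Mao, X. and Wang, W. (2026). Adaptive exponential integration for stable Gaussian mixture black-box variational inference. arXiv:2601.14855.

Domke, J., Garrigos, G. and Gower, R. (2023). Provable convergence guarantees for black-box variational inference. *Advances in Neural Information Processing Systems* 36.

Hutzenthaler, M., Jentzen, A. and Kloeden, P. E. (2011). Strong and weak divergence in finite time of Euler's method for stochastic differential equations with non-globally Lipschitz continuous coefficients. *Proceedings of the Royal Society A* 467, 1563–1576.

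Kim, K., Oh, J., Wu, K., Ma, Y.-A. and Gardner, J. R. (2023). On the convergence of black-box variational inference. *Advances in Neural Information Processing Systems* 36.

Labarrière, H., Molinari, C., Villa, S. and Rosasco, L. (2026). SGD for variational inference: tackling unbounded variance via preconditioning and dynamic batching. arXiv:2605.07531.

Patel, V., Zhang, S. and Tian, B. (2022). Global convergence and stability of stochastic gradient descent. *Advances in Neural Information Processing Systems* 35.

Ranganath, R., Gerrish, S. and Blei, D. M. (2014). Black box variational inference. *Proceedings of AISTATS*. arXiv:1401.0118.
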